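# Unbounded controls generated by strongly convergent inertial extragradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Sunthrayuth, Cholamjiak and Cho proved that an inertial subgradient extragradient method and an inertial projection and contraction method converge in norm to the minimum-norm solution of a variational inequality. They applied both to box-constrained control problems in $L^2$. We show that in this application the exponent $2$ cannot be raised. Fix any parameters allowed by their theorems whose anchoring weights satisfy $\alpha_{n+1}/\alpha_n\to1$. For the second method, assume also that $\gamma>2(1-\mu)$, as in their experiments. For each $p>2$ we construct a convex control problem with continuous coefficients, and a constant feasible starting control, for which the iterates are unbounded in $L^p$. On another problem, with smooth coefficients, we find the exact order of the constraint violation. There, for $\alpha_n=c/(n+1)$, the supremum norm grows linearly and the iterates converge in $L^p$ exactly when $p<4$. The threshold $2(1-\mu)$ is sharp: below it, with small inertia and bounded starting controls, the second method converges in every $L^p$ with $p<\infty$.

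**Keywords** Subgradient extragradient method; projection and contraction method; minimum-norm solution; optimal control problem; counterexample

**Mathematics Subject Classification (2020)** 47J25; 49M05; 65K15

## 1 Introduction

This paper asks whether the strong convergence of extragradient-type methods for control problems holds in any Lebesgue norm stronger than that of $L^2$. Let $\mathscr H=L^2([0,1],\mathbb R^k)$, and let $C$ be the set of controls with values in a given compact box. We consider the problem

$$\text{minimize }\Phi(z(1))\quad\text{subject to}\quad \dot z=Q(t)z+W(t)u,\quad z(0)=0,\quad u\in C. \tag{OCP}$$

Here $Q$ and $W$ are continuous matrix functions, and $\Phi$ is convex with a Lipschitz gradient. Let $A:\mathscr H\to\mathscr H$ be the gradient of the cost. Then (OCP) is equivalent to finding $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{VIP}$$

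The extragradient method [1] ends each iteration with a projection onto $C$. The projection and contraction method [2] and the subgradient extragradient method [3] avoid this projection, so their iterates may be infeasible. Strongly convergent versions were given in [4–6]. Building on [5, 6], Tan, Sunthrayuth, Cholamjiak and Cho [7] introduced the two algorithms below. Inside a minimum, a quotient with zero denominator is read as $+\infty$.

**Algorithm 1.1** ([7, Algorithm 3.1])

**Step 1.** Set $r_n=(1-\alpha_n)(x_n+\phi_n(x_n-x_{n-1}))$, where $\phi_n=\min\{\phi,\ \xi_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** Set $v_n=P_C(r_n-\lambda_nAr_n)$. Stop if $r_n=v_n$ or $Av_n=0$.

**Step 3.** Set

$$d_n=r_n-v_n,\qquad g_n=d_n-\lambda_n(Ar_n-Av_n),\qquad \theta_n=\gamma(1-\mu)\frac{\|d_n\|^2}{\|g_n\|^2}.$$

With $T_n=\{x:\langle r_n-\lambda_nAr_n-v_n,x-v_n\rangle\le0\}$, update

$$x_{n+1}=P_{T_n}(r_n-\theta_n\lambda_nAv_n),\qquad \lambda_{n+1}=\min\Big\{\lambda_n+p_n,\ \frac{q_n\mu\|d_n\|}{\|Ar_n-Av_n\|}\Big\}.$$

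**Algorithm 1.2** ([7, Algorithm 3.2]) Proceed as in Algorithm 1.1, but set $x_{n+1}=r_n-\theta_ng_n$.

Both algorithms converge in $L^2$ to the minimum-norm solution. They were applied to (OCP) in [7], following earlier work such as [8].

For feasible sequences, convergence in $L^2$ implies convergence in every $L^p$ with $p<\infty$. This covers gradient projection [9] and Tikhonov regularization [10]. One might expect the same of Algorithms 1.1 and 1.2, because $A$ maps bounded subsets of $L^2$ to bounded subsets of $L^\infty$. We know of no earlier result that decides this. Recent counterexamples for related methods [11, 12] use parameters outside the range of convergence, whereas ours lie inside it.

Our contributions are as follows. The first two hold for all parameters allowed in [7] with $\alpha_{n+1}/\alpha_n\to1$, provided that $\gamma>2(1-\mu)$ in the case of Algorithm 1.2. The problems we construct depend on the parameters.

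- We give a problem with smooth coefficients and a constant feasible start on which $\|x_n\|_\infty\to\infty$. We determine the order of the constraint violation in $L^p$ for all $2\le p\le\infty$ (Theorem 1).
- For each $p>2$, we give a problem with continuous coefficients on which the iterates are unbounded in $L^p$ (Theorem 2).
- If $\gamma<2(1-\mu)$, $\phi$ is small and the start is bounded, then Algorithm 1.2 converges in every $L^p$ with $p<\infty$ (Theorem 3). This separates the two algorithms, which have the same guarantee in [7].

The mechanism is the following. Anchoring keeps a residual of order $\alpha_n$ in the iteration, and this residual makes the method overcorrect constraint violations. A narrow spike then grows until its $L^2$ norm is also of order $\alpha_n$. After that, the lower parts of the spike return to the box while the highest part keeps growing. The first effect resembles self-stabilization at the edge of stability in gradient descent [13, 14]. The second resembles the coarsening model of Carr and Penrose [15]. We use no results from these three papers.

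Section 2 fixes notation, and Section 3 contains the construction and the theorems. Section 4 treats standard parameter choices, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_p$ for the $L^p$ norm. Superscripts on controls denote components. The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for large $n$. Put

$$\operatorname{clip}(s)=\max\{-1,\min\{1,s\}\},\qquad E(s)=s-\operatorname{clip}(s),\qquad \kappa=\gamma(1-\mu).$$

Let $\nu_n=r_n-\lambda_nAr_n-v_n$, so that $g_n=\nu_n+\lambda_nAv_n$. Both algorithms take the form

$$x_{n+1}=r_n-\theta_n\lambda_nAv_n-\tau_n\nu_n. \tag{2.1}$$

For Algorithm 1.2 we have $\tau_n=\theta_n$. For Algorithm 1.1, when $\nu_n\ne0$,

$$\tau_n=\frac{\langle r_n-\theta_n\lambda_nAv_n-v_n,\nu_n\rangle_+}{\|\nu_n\|^2}. \tag{2.2}$$

We call the parameters *admissible* if they satisfy the conditions of [7]:

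$$\lambda_0,\phi>0,\quad \gamma\in(0,2),\quad \mu\in(0,1),\quad p_n\ge0,\quad \sum p_n<\infty,\quad 1\le q_n\to1,$$

$$\alpha_n\in(0,1),\quad \alpha_n\to0,\quad \sum\alpha_n=\infty,\quad 0<\xi_n=o(\alpha_n).$$

The operator $A$ of (OCP) is monotone, sequentially weakly continuous, and Lipschitz from $L^2$ to $L^\infty$. Hence the following result applies.

**Lemma 2.1** ([7, Lemma 3.1, (3.5), Theorems 1 and 2]) *Suppose that either algorithm, with admissible parameters, generates an infinite sequence for (OCP). Then $x_n$ converges in $L^2$ to the minimum-norm solution $x^*$, the step sizes have a positive limit, and*

$$(1-\mu-o(1))\|d_n\|\le\|g_n\|\le(1+\mu+o(1))\|d_n\|.$$

The next definition describes the shapes of our spikes.

**Definition 1** Let $a>2$. A *profile of order $a$* is a continuous function $f:[0,\infty)\to[0,1]$, with $f(0)=1$ and $f=0$ on $[1,\infty)$, that has the following property. There is a positive convex $C^1$ function $\Psi$ on $[-1,1)$, with $\Psi'<0$, such that $\int_0^1(f-c)_+^2$ is a constant multiple of $\Psi(c)^a$ for $3/4\le c<1$.

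Setting $\Psi=0$ on $[1,\infty)$ preserves convexity. There is a constant $C_1\ge1$ such that, for $-1\le c<1$,

$$C_1^{-2}\Psi(c)^a\le\int_{\{f\ge3/4\}}(f-c)_+^2\le\int_0^1(\max\{f,3/4\}-c)_+^2\le C_1^2\Psi(c)^a. \tag{2.3}$$

For $c\ge3/4$ this follows from the definition. For $c\le3/4$, all the terms lie between positive constants.

## 3 Main results

Our examples require the following assumptions.

(A1) The parameters are admissible.

(A2) $\alpha_{n+1}/\alpha_n\to1$.

(A3) The method is Algorithm 1.1, or it is Algorithm 1.2 and $\gamma>2(1-\mu)$.

We use problems with three states and five inputs:

$$\begin{gathered}
\dot z_1=u^1+e_1u^3,\qquad \dot z_2=u^2+e_2u^3,\qquad \dot z_3=u^4+w(t)u^5,\\
\Phi(z)=\tfrac{L_1}2(z_1+b_1)^2+\tfrac{L_2}2(z_2+b_2)^2+\tfrac{L_1}2(z_3-b_3)_+^2,\\
0\le u^3\le1,\qquad |u^5|\le1,\qquad x_{-1}=x_0=(Y,0,0,B,0).
\end{gathered} \tag{3.1}$$

For now $u^1,u^2,u^4$ are unconstrained; bounds will be added in Lemma 3.2. The first four components of every iterate are constant in $t$. The first three will keep $\tau_n$ near $2$, the fourth switches off the last term of $\Phi$ after one step, and the fifth carries the spike.

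Put $\bar\lambda=\lambda_0+\sum p_n$. We will ensure that

$$\bar\lambda\max\{L_1,L_2\}\,(1+e_1^2+e_2^2+\|w\|^2)<\mu. \tag{3.2}$$

Then the Lipschitz constant of $A$ is less than $\mu/\bar\lambda$, so $\lambda_{n+1}=\lambda_n+p_n$ for all $n$. Thus $\beta_{i,n}:=\lambda_nL_i$ increases to $\beta_i:=\bar\lambda L_i$.

Write

$$h_n=x_n^5,\qquad R_n=r_n^5,\qquad \zeta_n=\|E(R_n)\|/\alpha_n,\qquad y_n^i=r_n^i+b_i\quad(i=1,2).$$

Call step $n$ *quiet* if the last term of $\Phi$ vanishes at both $r_n$ and $v_n$. In a quiet step we have $d_n^4=g_n^4=0$, $d_n^5=g_n^5=\nu_n^5=E(R_n)$, and

$$h_{n+1}=R_n-\tau_nE(R_n),\qquad R_n=(1-\alpha_n)\big((1+\phi_n)h_n-\phi_nh_{n-1}\big). \tag{3.3}$$

The *reference run* is obtained by deleting $u^4$, $u^5$, $z_3$ and the last term of $\Phi$, and replacing $\phi_n$ by $0$. We mark its quantities with a hat. The first lemma shows that a small spike is amplified and a larger one is damped.

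**Lemma 3.1** *Assume (A1)–(A3). One can choose $Y$ and $L_i,b_i,e_i$ $(i=1,2)$ satisfying (3.2) with $w=0$, and constants $\varepsilon\in(0,0.1)$ and $0<\zeta_-<\zeta_+\le1/2$, such that the following hold.*

*(1) For all $n$ we have $\hat d_n^1,\hat g_n^1>0$ and $\hat\tau_n\ne1$, and also $\hat\nu_n\ne0$ for Algorithm 1.1. Moreover, $\hat\tau_0>\hat\theta_0(1-\beta_{1,0})$, and $2<\hat\tau_n<2.1$ for large $n$.*

*(2) For every large $N$, the point $\hat r_N\in\mathbb R^3$ has a neighborhood with the following property. Consider a run for (3.1), with any $w,B,b_3$ such that (3.2) holds, in which $(r_N^1,r_N^2,r_N^3)$ lies in this neighborhood. Suppose that steps $N,\dots,n$ are quiet and $\zeta_N,\dots,\zeta_n\le2\zeta_+$. Then $d_n^1,g_n^1>0$, the numbers $y_n^1,y_n^2,r_n^3,x_{n+1}^3$ are $O(\alpha_n)$, and*

$$\begin{gathered}
|\tau_n-2|\le0.1,\\
\zeta_n\ge\zeta_+\ \Rightarrow\ \tau_n\le2-\varepsilon,\qquad \max\{\zeta_{n-1},\zeta_n\}\le\zeta_-\ \Rightarrow\ \tau_n\ge2+\varepsilon.
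\end{gathered} \tag{3.4}$$

*Proof* We always have $(Au)^3=e_1(Au)^1+e_2(Au)^2$ and, for $i=1,2$,

$$d_n^i=\lambda_n(Ar_n)^i=\beta_{i,n}(y_n^i+e_ir_n^3).$$

If $v_n^3=0$, then also

$$\begin{gathered}
g_n^i=\lambda_n(Av_n)^i=\beta_{i,n}(y_n^i-d_n^i),\\
y_{n+1}^i=(1-\alpha_{n+1})(y_n^i-\theta_ng_n^i)+\alpha_{n+1}b_i+O(\xi_{n+1}).
\end{gathered} \tag{3.5}$$

The last term has modulus at most $\xi_{n+1}$, and it is absent in the reference run.

**Case 1: Algorithm 1.2.** Take $e_1=e_2=b_2=Y=0$, $b_1=1$ and $\beta_1=\beta_2=\beta$. Components 2 and 3 remain zero. Since $\kappa<2<\kappa/(1-\mu)^2$, we can choose $\beta\in(0,\mu)$ with

$$\frac{\kappa}{(1-\beta)^2}=2+3\varepsilon,\qquad 0<\varepsilon\le\frac{2-\kappa}{1000}.$$

By avoiding countably many values of $\beta$, we also arrange that $\hat\theta_n=\kappa/(1-\beta_{1,n})^2\ne1$ for all $n$.

Put $J_n=g_n^1/\alpha_n$. Since $\hat\theta_n\beta_{1,n}(1-\beta_{1,n})<1$, (3.5) gives $\hat y_n^1>0$ and $\hat J_n\to1/(2+3\varepsilon)$. This proves (1).

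In a quiet step,

$$\tau_n=\theta_n=\hat\theta_n-(\hat\theta_n-\kappa)\frac{\zeta_n^2}{J_n^2+\zeta_n^2}.$$

Take $\zeta_+=0.04$ and $\zeta_-=\sqrt\varepsilon/4$. Suppose that $J_n\in[0.4,0.6]$, $\zeta_n\le2\zeta_+$ and $\hat\theta_n\ge2+2\varepsilon$. The last fraction is at most $0.04$. It is at least $0.004$ if $\zeta_n\ge\zeta_+$, and at most $0.4\varepsilon$ if $\zeta_n\le\zeta_-$. This gives (3.4). Furthermore,

$$J_{n+1}=J_n+\beta(1-\beta)(1-\theta_nJ_n)+o(1).$$

As $\theta_n\in[1.9,2.1]$, the interval $[0.4,0.6]$ is invariant for large $n$. It contains $\hat J_N$ in its interior for large $N$, which proves (2).

**Case 2: Algorithm 1.1.** Fix $0<\beta_1<\beta_2<\min\{\mu,1/4,1-\kappa/2\}$ and $\varepsilon=10^{-4}$. Put $\bar\theta=\kappa/(1-\beta_1)^2$, so that $\bar\theta\beta_i(1-\beta_i)<1$. With $\delta,\chi>0$ to be chosen, take

$$b_1=1,\qquad b_2=\delta,\qquad e_1=\delta^2,\qquad e_2=-\chi\delta.$$

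Define

$$j_{i,n}=\frac{y_n^i}{b_i\alpha_n},\qquad G_n=\frac{\lambda_n(Ar_n)^3}{\delta^2\alpha_n},\qquad G_n'=\frac{\theta_n\lambda_n(Av_n)^3}{\delta^2\alpha_n}.$$

In the reference run, as long as $G_n,G_n'>0$, (2.2) gives $\tau_n=G_n'/G_n$ and $v_n^3=x_{n+1}^3=0$.

*The limiting system.* Consider (3.5) with $r_n^3=0$, no inertia, and $\theta_n=\kappa/(1-\beta_{1,n})^2$. The numbers $j_{i,n}$ are positive and independent of $\delta$ and $\chi$. They tend to $j_i=1/(\bar\theta\beta_i(1-\beta_i))$. We have

$$\begin{aligned}
G_n&=\beta_{1,n}j_{1,n}-\chi\beta_{2,n}j_{2,n},\\
G_n'&=\theta_n(1-\beta_{1,n})G_n+\theta_n\chi\beta_{2,n}(\beta_{2,n}-\beta_{1,n})j_{2,n}.
\end{aligned} \tag{3.6}$$

The limits are

$$G=\frac1{\bar\theta}\Big(\frac1{1-\beta_1}-\frac\chi{1-\beta_2}\Big),\qquad G'=1-\chi.$$

The ratio $G'/G$ equals $\kappa/(1-\beta_1)<2$ at $\chi=0$, and it tends to infinity as $\chi\uparrow(1-\beta_2)/(1-\beta_1)$. Choose a nondegenerate compact interval of positive values of $\chi$ on which $G>0$ and $2+2\varepsilon<G'/G<2+4\varepsilon$.

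Each $j_{1,n}$ increases to infinity with $Y$. For large $Y$ we therefore have $G_n>0$ for all $n$ and all $\chi$ in this interval. By (3.6), $G_n'/G_n$ exceeds $\theta_n(1-\beta_{1,n})$ and is strictly increasing in $\chi$. Fix such a $Y$, and then fix $\chi$ so that $G_n'/G_n\ne1$ for all $n$.

On any finite range of steps, the quantities $j_{i,n},\theta_n,G_n,G_n'$ of the reference run tend to those of the limiting system as $\delta\to0$. This follows by induction, because components 2 and 3 of $d_n$ and $g_n$ are $O(\delta)$.

*An invariant region.* Put

$$\pi_n=-\frac{r_n^3}{G\delta^2\alpha_n},\qquad Z_n=\frac{\zeta_n}{G\delta^2},\qquad \zeta_+=\frac{G\delta^2}{20},\qquad \zeta_-=\frac{G\delta^2}{1000}.$$

Let $\varrho>0$ be small and $\delta^2\le\varrho$. Consider a quiet step with $n$ large, $Z_n\le0.1$, and

$$|j_{i,n}-j_i|\le\varrho\quad(i=1,2),\qquad -\varrho\le\pi_n\le0.02+\varrho. \tag{3.7}$$

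The constants implied below do not depend on $\varrho$ or $\delta$.

We have $D_n:=G_n/G+\pi_n=1+\pi_n+O(\varrho)>0$. Thus $v_n^3=0$ and $\nu_n^3=-G\delta^2\alpha_nD_n$. All components of $d_n$ and $g_n$ other than the first have norm $O(\delta\alpha_n)$, so

$$\theta_n=\kappa/(1-\beta_{1,n})^2+O(\delta^2).$$

Hence $G_n'-G_n=G'-G+O(\varrho)$. Formulas (2.1) and (2.2) give

$$\tau_n-1=\frac{G_n'-G_n}{G}\cdot\frac{D_n}{D_n^2+Z_n^2},\qquad
-\frac{x_{n+1}^3}{G\delta^2\alpha_n}=\frac{G_n'-G_n}{G}\cdot\frac{Z_n^2}{D_n^2+Z_n^2}. \tag{3.8}$$

The second quantity lies in $[0,1.5Z_n^2]$. For large $n$, it follows that

$$-\varrho\le\pi_{n+1}\le2Z_n^2+\varrho. \tag{3.9}$$

Also, (3.5) gives

$$j_{i,n+1}-j_i=\big(1-\bar\theta\beta_i(1-\beta_i)\big)(j_{i,n}-j_i)+O(\delta^2)+o(1).$$

So $|j_{i,n+1}-j_i|<\varrho$ if $\delta$ is small and $n$ is large, and (3.7) persists.

Up to an error $O(\varrho)$, the fraction $D_n/(D_n^2+Z_n^2)$ satisfies the following bounds.

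- It lies in $[0.97,1]$.
- It is at most $0.998$ if $Z_n\ge0.05$.
- It is at least $1-10^{-5}$ if $Z_{n-1},Z_n\le10^{-3}$. Here we use (3.9) at the preceding step, or $|\pi_N|\le\varrho$ when $n=N$.

For small $\varrho$, these bounds and (3.8) give (3.4).

*Order of the choices.* First fix $\varrho$. Without inertia, the estimates above hold from an index $N_0$ that is independent of small $\delta$. Enlarge $N_0$ so that the limiting system satisfies (3.7) strictly at $N_0$. Now fix $\delta$ so small that (3.2) holds with $w=0$, $\zeta_+\le1/2$, and the reference run is close to the limiting system up to step $N_0$.

The reference run then satisfies (3.7) strictly for all $n\ge N_0$, with $\pi_n=Z_n=0$. This proves (1). Inertia adds errors $O(\xi_{n+1}/(\delta^2\alpha_{n+1}))$, which tend to zero now that $\delta$ is fixed. This proves (2) for every large $N$. □

We next create the spike. Fix the data of Lemma 3.1 and a profile $f$. For $K>0$ and small $\eta>0$, put

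$$\sigma=\sigma(t)=f(t/\eta),\qquad w(t)=\frac{K\sigma(t)}{\beta_{1,0}\,\eta^{1/4}},\qquad b_3=(1-\alpha_0)B-\eta^{1/4}.$$

Since $\|w\|=O(K\eta^{1/4})$, condition (3.2) holds for small $\eta$.

**Lemma 3.2** *Let $N$ be large, and let $K>0$. One can choose $B=B(\eta)$ so that the following hold for all sufficiently small $\eta$.*

*(1) The method never stops, and every step $n\ge1$ is quiet.*

*(2) We have $\phi_n\le\eta$ for $1\le n\le1/\eta$.*

*(3) For $n\ge N$, we have $\zeta_n\le2\zeta_+$ and the conclusions of Lemma 3.1(2) hold.*

*(4) As $\eta\to0$, we have $\tau_n\to\hat\tau_n$ and $\zeta_n\to0$ for $n\le N$. Moreover,*

$$h_1=KX_1\sigma-\tau_0\operatorname{clip}(K\sigma),$$

*where the number $X_1$ tends to $\hat X_1:=\hat\tau_0-\hat\theta_0(1-\beta_{1,0})>0$.*

*(5) Sufficiently wide bounds on $u^1,u^2,u^4$ leave the run unchanged and $x_0$ feasible.*

*Proof* At $r_0$ we have $z_3(1)-b_3=\eta^{1/4}$, so $\lambda_0(Ar_0)^5=K\sigma$. At $v_0$ we have

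$$z_3(1)-b_3=\eta^{1/4}\big(1-\beta_{1,0}+O(K\eta^{1/2})\big).$$

Components 4 and 5 of $d_0,g_0,\nu_0$ and $Av_0$ tend to zero in $L^2$, independently of $B$. Hence $\theta_0\to\hat\theta_0$ and $\tau_0\to\hat\tau_0$, and (2.1) gives the formula for $h_1$.

We have $x_1^4=(1-\alpha_0)B+O(\eta^{1/4})$. For $n\ge1$ we have $|r_n^4-(1-\alpha_n)x_n^4|\le\xi_n$, and $x_{n+1}^4=r_n^4$ in a quiet step. Recall that $\xi_n/\alpha_n$ is bounded. If steps $1,\dots,n-1$ are quiet, it follows that

$$x_n^4=B\prod_{i<n}(1-\alpha_i)+O(1),\qquad r_n^4=B\prod_{i\le n}(1-\alpha_i)+O(1),$$

uniformly in $n$ and $B$. Choose $B$ so large that these estimates imply $r_n^4\le b_3-1$ for $n\ge1$, and $|x_n^4-x_{n-1}^4|\ge\xi_n/\eta$ for $1\le n\le1/\eta$. The second inequality gives $\phi_n\le\eta$.

If in addition $\zeta_n\le2\zeta_+$, then $\|R_n\|\le2$ and $\|v_n^5\|\le1$. Once $\|w\|\le1/2$, step $n$ is therefore quiet too. It remains to propagate the bound on $\zeta_n$.

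For $n\le N$ we use induction and continuity. The functions $h_n$ and $R_n$ are supported in $[0,\eta]$ and remain bounded as $\eta\to0$, so $\zeta_n\to0$. Also $\phi_n\to0$ for $n\ge1$. The denominators in $\theta_n$ and $\tau_n$ have nonzero limits by Lemma 3.1(1). Thus $\theta_n$, $\tau_n$ and the first three components tend to those of the reference run. This proves (4), and it places $(r_N^1,r_N^2,r_N^3)$ in the neighborhood of Lemma 3.1(2).

Now let $n\ge N$, and suppose that the bound holds up to index $n$. Since $h_{n+1}=\operatorname{clip}(R_n)+(1-\tau_n)E(R_n)$, we have $|E(h_{n+1})|\le(\tau_n-1)|E(R_n)|$. Consequently,

$$\zeta_{n+1}\le\frac{\alpha_n}{\alpha_{n+1}}(\tau_n-1)\zeta_n+\frac{\xi_{n+1}}{\alpha_{n+1}}.$$

By (3.4), $(\tau_n-1)\zeta_n\le\max\{1.1,\,2(1-\varepsilon)\}\zeta_+$. Hence $\zeta_{n+1}\le2\zeta_+$ if $N$ is large.

The method never stops, because $d_n^1>0$ and $\lambda_n(Av_n)^1=g_n^1>0$. Finally, components 1, 2 and 4 of $r_n-\lambda_nAr_n$ are bounded in $n$. Wide bounds on these inputs therefore change neither $v_n$ nor $T_n$. □

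The following lemma describes the spike at all later times.

**Lemma 3.3** *Let $f$ be a profile of order $a$. One can choose $N,K,\eta$ so that there are numbers $\Lambda_n>0$ and $c_n\uparrow1$ with the following properties for all large $n$:*

$$|h_n|=\Lambda_n(\sigma-c_n)\ \text{ where }\sigma\ge c_n,\qquad |h_n|\le1\ \text{ elsewhere}, \tag{3.10}$$

$$\Lambda_n\Psi(c_n)^{a/2}\asymp\alpha_n,\qquad c_{n+1}-c_n\asymp1/\Lambda_n, \tag{3.11}$$

$$\Lambda_n\Psi(c_n)\ge8|\Psi'(c_n)|,\qquad \Psi(c_{n+1})\ge\tfrac12\Psi(c_n). \tag{3.12}$$

*Proof* Fix $S_*\ge8$ with $(1-4/S_*)^{a/2}\ge1-\varepsilon/8$, and put

$$U_-=\frac{\zeta_-}{4C_1},\qquad U_+=4C_1\zeta_+,\qquad V_*=\frac{2S_*}{U_-}.$$

We choose $N$ large in terms of these constants, then $K$ large, and then $\eta$ small.

**Step 1: the first $N$ iterations.** Each $h_n$ is a function $F_n(\sigma)$, with $F_n(0)=0$. By Lemma 3.2(4) and (3.3), for $1\le n\le N$,

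$$F_n(\sigma)=KX_n\sigma+O(1),\qquad X_n\to\hat X_1\prod_{i=1}^{n-1}(1-\hat\tau_i)(1-\alpha_i)\ne0\quad(\eta\to0).$$

The remainder is a linear combination of values of $\operatorname{clip}$, and its bound is independent of $K$ once $\eta$ is small. For large $K$, each argument of $\operatorname{clip}$ stays outside $[-1,1]$, with constant sign, as $\sigma$ ranges over $[1/2,1]$. The remainder is then constant on this interval.

For $n=N-1,N$ we can therefore write

$$F_n=s_n\ell_n\ \text{ on }[1/2,1],\qquad \ell_n(\sigma)=\Lambda_n(\sigma-c_n),$$

where $s_n=\pm1$, $\Lambda_n=K|X_n|$ and $c_n=O(1/K)$. For large $K$ we also have $|F_n|\le\ell_n(3/4)$ on $[0,3/4]$. Since $\hat\tau_{N-1}>2$, we have $s_N=-s_{N-1}$.

For $n\ge N$, put $s_{n+1}=-s_n$ and $k_n=(\tau_n-1)(1-\alpha_n)\in[0.85,1.1]$. Define affine functions by

$$\ell_{n+1}=k_n\big((1+\phi_n)\ell_n+\phi_n\ell_{n-1}\big)-\tau_n. \tag{3.13}$$

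Their slopes are positive, so we may continue to write $\ell_n(\sigma)=\Lambda_n(\sigma-c_n)$. Put $\Psi_n=\Psi(c_n)$ and

$$m_n=\Lambda_n(c_n-c_{n-1}),\qquad U_n=\frac{\sqrt\eta\,\Lambda_n\Psi_n^{a/2}}{\alpha_n},\qquad S_n=\frac{\Lambda_n\Psi_n}{|\Psi'(c_n)|},\qquad V_n=\frac{S_n}{U_n}.$$

Here $U_n$ measures the $L^2$ size of the spike relative to $\alpha_n$, and $S_n$ measures its height.

We prove the following statements by induction on $n\ge N$.

(a) $0.8\le\Lambda_n/\Lambda_{n-1}\le1.25$, $\ 1.5\le m_n\le2.5$, and $-1\le c_n<1$.

(b) For $i=n-1,n$ and $\sigma\in[0,1]$, we have $|F_i(\sigma)|\le\max\{1,\ell_i(\sigma^+)\}$, where $\sigma^+=\max\{\sigma,3/4\}$. Moreover, $F_i(\sigma)=s_i\ell_i(\sigma)$ if $\sigma\ge\max\{c_i,3/4\}$.

(c) $\min\{(1+\varepsilon/2)^{n-N}U_N,\ U_-/2\}\le U_n\le U_+$, $\ S_n\ge S_*$, and $V_n\ge V_*$.

At $n=N$, (b) was shown above. As $\eta\to0$, (3.3) gives $\Lambda_N/\Lambda_{N-1}\to(\hat\tau_{N-1}-1)(1-\alpha_{N-1})$ and $m_N\to\hat\tau_{N-1}$, which yields (a). Large $K$ gives $S_N\ge S_*$. Since $U_N$ has order $\sqrt\eta$, small $\eta$ gives the rest of (c).

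Assume now that (a)–(c) hold up to index $n$.

**Step 2: the inertia is small.** By (b), $h_n$ and $h_{n-1}$ have opposite signs where $\sigma>\max\{c_n,3/4\}$. Hence (b) and (2.3) give

$$\|h_n-h_{n-1}\|\ge\alpha_nU_n/C_1,\qquad \zeta_n\le C_1U_n+\xi_n/\alpha_n. \tag{3.14}$$

If $n\le1/\eta$, then $\phi_n\le\eta$. If $n>1/\eta$ and $\eta$ is small, then (c) gives $U_n\ge U_-/2$, so $\phi_n\le2C_1\xi_n/(\alpha_nU_-)$. Our choices ensure that $\phi_n\le1/20$ in both cases.

**Step 3: the shape is preserved.** Comparing slopes in (3.13), and evaluating it at $c_n$, gives

$$\frac{\Lambda_{n+1}}{\Lambda_n}=k_n\Big(1+\phi_n+\phi_n\frac{\Lambda_{n-1}}{\Lambda_n}\Big),\qquad m_{n+1}=\tau_n-k_n\phi_n\frac{\Lambda_{n-1}}{\Lambda_n}m_n.$$

These numbers lie in $[0.8,1.25]$ and $[1.5,2.5]$, respectively. Thus $0<c_{n+1}-c_n\le4/\Lambda_n$. By convexity,

$$\Psi_{n+1}\ge(1-4/S_n)\Psi_n>0,\qquad \Psi_n\ge(1+1/S_{n+1})\Psi_{n+1}. \tag{3.15}$$

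In particular $c_{n+1}<1$, and (a) holds at $n+1$.

If $\sigma\ge\max\{c_{n+1},3/4\}$, then (b) and (3.13) give

$$s_nR_n=\frac{\ell_{n+1}+\tau_n}{\tau_n-1}>1. \tag{3.16}$$

By (3.3), $F_{n+1}=s_{n+1}\ell_{n+1}$ at these levels.

For arbitrary $\sigma$, (3.3) gives $|F_{n+1}|\le\max\{1,(\tau_n-1)|R_n|-\tau_n\}$. We also have the identity $\ell_{n-1}=(\Lambda_{n-1}/\Lambda_n)(\ell_n+m_n)$. There are two possibilities.

- If $\ell_n(\sigma^+)\ge1$, then $\ell_{n-1}(\sigma^+)\ge1$. Now (b) and (3.13) give $|F_{n+1}(\sigma)|\le\max\{1,\ell_{n+1}(\sigma^+)\}$.
- If $\ell_n(\sigma^+)<1$, then $\ell_{n-1}(\sigma^+)<5$. Hence $|R_n|\le1+6\phi_n\le2$, and so $|F_{n+1}(\sigma)|\le1$.

This proves (b) at $n+1$.

**Step 4: the spike survives.** By (3.16), $|E(R_n)|\ge\ell_{n+1}/1.1$ where $\sigma\ge\max\{c_{n+1},3/4\}$. Together with (2.3) and (A2), this gives $U_{n+1}\le2C_1\zeta_n\le U_+$.

In the other direction, for large $N$, (3.15) gives

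$$\frac{U_{n+1}}{U_n}\ge k_n\frac{\alpha_n}{\alpha_{n+1}}\Big(1-\frac4{S_*}\Big)^{a/2}\ge(\tau_n-1)\Big(1-\frac\varepsilon4\Big)\ge\frac12. \tag{3.17}$$

Suppose that $U_n\le U_-$. If $n>N$, then $U_{n-1}\le2U_-$ by (3.17) at the preceding step. So (3.14) gives $\zeta_{n-1},\zeta_n\le\zeta_-$. For $n=N$ the same bounds follow from Lemma 3.2(4). Thus $\tau_n\ge2+\varepsilon$, and we have shown that

$$U_n\le U_-\ \Rightarrow\ U_{n+1}\ge(1+\varepsilon/2)U_n. \tag{3.18}$$

The lower bound for $U_{n+1}$ in (c) follows from (3.17) and (3.18).

Next, $V_n=\alpha_n\eta^{-1/2}\Psi_n^{1-a/2}/|\Psi'(c_n)|$, and $|\Psi'|$ is nonincreasing. By (3.15),

$$V_{n+1}\ge\frac{\alpha_{n+1}}{\alpha_n}\Big(1+\frac1{S_{n+1}}\Big)^{a/2-1}V_n. \tag{3.19}$$

If $V_{n+1}<V_*$, then $S_{n+1}\le U_+V_*$. For large $N$, (3.19) would then give $V_{n+1}\ge V_n\ge V_*$, a contradiction. Hence $V_{n+1}\ge V_*$.

If $U_{n+1}\ge U_-/2$, then $S_{n+1}=U_{n+1}V_{n+1}\ge S_*$. Otherwise $U_n<U_-$ by (3.17). In that case (3.18) and (3.19) give

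$$S_{n+1}\ge(1+\varepsilon/2)\frac{\alpha_{n+1}}{\alpha_n}S_n\ge S_n.$$

This completes the induction.

With $\eta$ now fixed, (a) and (c) give (3.11), while (c) and (3.15) give (3.12). The sequence $c_n$ is increasing and bounded, and $c_{n+1}-c_n\asymp\Psi_n^{a/2}/\alpha_n$. Thus $\Psi_n\to0$, that is, $c_n\to1$. Finally, (b) gives (3.10) once $c_n>3/4$. □

We can now prove the main theorems. Put

$$H_n=\alpha_n\sum_{i=0}^n\frac1{\alpha_i}.$$

Assumption (A2) implies that $H_n\to\infty$.

**Theorem 1** *Assume (A1)–(A3). There is a problem (OCP) with three states, five inputs, $Q=0$, $W\in C^\infty$ and piecewise quadratic $\Phi$, and there is a constant control $x_{-1}=x_0\in C$, such that the method never stops and*

$$\|x_n-P_Cx_n\|_p\asymp H_n^{1-2/p}\alpha_n^{2/p}\qquad(2\le p\le\infty).$$

*In particular, $\|x_n\|_\infty\asymp H_n\to\infty$.*

*Proof* Choose a smooth $f$ with $f(x)=1-x$ on $[0,1/4]$, $0\le f<3/4$ on $(1/4,\infty)$, and $f=0$ on $[1,\infty)$. It is a profile of order $3$, with $\Psi(c)=1-c$. Apply Lemma 3.3, and add the bounds of Lemma 3.2(5).

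By (3.11), $\Psi_n-\Psi_{n+1}\asymp\Psi_n^{3/2}/\alpha_n$. Since $\Psi_{n+1}\ge\Psi_n/2$, this gives $\Psi_{n+1}^{-1/2}-\Psi_n^{-1/2}\asymp1/\alpha_n$. Summing, we obtain

$$\Psi_n\asymp(\alpha_n/H_n)^2,\qquad \Lambda_n\Psi_n\asymp\alpha_n\Psi_n^{-1/2}\asymp H_n.$$

By (3.10), for large $n$ the graph of $|E(h_n)|$ is a triangle. Its height is $\Lambda_n\Psi_n-1\asymp H_n$, and its base is $\eta(\Psi_n-1/\Lambda_n)\asymp(\alpha_n/H_n)^2$. Therefore $\|E(h_n)\|_p\asymp H_n^{1-2/p}\alpha_n^{2/p}$.

The only other possible violation is in component 3. It is $O(\alpha_n)$, so it does not change the order. □

**Theorem 2** *Assume (A1)–(A3), and let $p>2$. There is a problem (OCP) with three states, five inputs, $Q=0$ and continuous $W$, and there is a constant control $x_{-1}=x_0\in C$, such that the method never stops and $\sup_n\|x_n\|_p=\infty$.*

*Proof* We may assume that $p<\infty$. Fix $2<a<\min\{p,3\}$. For $j\ge1$, put $\sigma_j=1-2^{-j}$ and $\omega_j=2^{-j!}$. Define

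$$\Theta(c)=\sum_j\omega_j(\sigma_j-c)_+^{a-2},\qquad \Psi(c)=\Big(\sum_j\omega_j(\sigma_j-c)_+^a\Big)^{1/a}.$$

The function $\Theta$ is continuous and strictly decreasing on $[0,1]$, with $\Theta(0)<1$ and $\Theta(1)=0$. Let $f$ be its inverse on $[0,\Theta(0)]$, extended by zero. For $0\le c<1$,

$$\int_0^1(f-c)_+^2=\int_c^12(s-c)\Theta(s)\,ds=\frac{2}{a(a-1)}\Psi(c)^a.$$

The function $\Psi$ is convex, since it is a weighted $\ell^a$ norm of nonnegative convex functions. On $[-1,1)$ it is positive and $C^1$, with $\Psi'<0$. Thus $f$ is a profile of order $a$. Apply Lemma 3.3, and add the bounds of Lemma 3.2(5).

For large $j$, let $n$ be the last index with $\Psi(c_n)\ge2\Psi(\sigma_j)$. Then $c_n<\sigma_j$, and (3.12) gives

$$\omega_j^{1/a}(\sigma_j-c_n)\le\Psi(c_n)\le4\Psi(\sigma_j)\le8\cdot2^{-j}\omega_{j+1}^{1/a}.$$

By convexity, $|\Psi'(c_n)|\ge\Psi(c_n)/(2(\sigma_j-c_n))$. Using (3.12) again,

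$$\Lambda_n\ge\frac4{\sigma_j-c_n}\ge2^{j-1}\Big(\frac{\omega_j}{\omega_{j+1}}\Big)^{1/a}.$$

The set where $\sigma(t)>\sigma_j+2^{-j-2}$ has measure at least $\eta\,\omega_{j+1}2^{-j-2}$. On this set, (3.10) gives $|h_n|\ge\frac18(\omega_j/\omega_{j+1})^{1/a}$. Hence

$$\|x_n\|_p^p\ge8^{-p}\eta\,2^{-j-2}\,\omega_j^{p/a}\,\omega_{j+1}^{1-p/a}.$$

The binary logarithm of the right side is $j!\big((j+1)(p/a-1)-p/a\big)-j+O(1)$, which tends to infinity. □

The last theorem shows that the threshold in (A3) cannot be lowered.

**Theorem 3** *Assume (A1) and $\gamma<2(1-\mu)$, so that*

$$\vartheta:=\max\Big\{1-\frac{\gamma(1-\mu)}{(1+\mu)^2},\ \frac{\gamma}{1-\mu}-1\Big\}<1.$$

*Suppose that $(1+2\phi)\vartheta<1$. For any problem (OCP), every infinite sequence generated by Algorithm 1.2 from $x_{-1},x_0\in L^\infty$ is bounded in $L^\infty$. It converges to $x^*$ in $L^p$ for every $p<\infty$.*

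*Proof* Write the update as

$$x_{n+1}=(1-\theta_n)r_n+\theta_nv_n+\theta_n\lambda_n(Ar_n-Av_n).$$

By induction, every iterate belongs to $L^\infty$. Lemma 2.1 gives $\limsup|1-\theta_n|\le\vartheta$. The last two terms are bounded in $L^\infty$, because $v_n\in C$, $d_n$ is bounded in $L^2$, and $A$ is Lipschitz from $L^2$ to $L^\infty$.

Since $\|r_n\|_\infty\le(1+2\phi)\max\{\|x_n\|_\infty,\|x_{n-1}\|_\infty\}$, there are constants $\vartheta'<1$ and $M$ such that

$$\|x_{n+1}\|_\infty\le\vartheta'\max\{\|x_n\|_\infty,\|x_{n-1}\|_\infty\}+M$$

for large $n$. Thus the iterates are bounded in $L^\infty$. Interpolation with the $L^2$ convergence of Lemma 2.1 completes the proof. □

## 4 Applications to standard parameter choices

**Corollary 4.1** *Assume (A1) and (A3), with $\alpha_n=c/(n+1)^s$ and $0<s\le1$. On the problem of Theorem 1 we have $\|x_n\|_\infty\asymp n$. For $p\ge2$, the iterates converge in $L^p$ if and only if $p<2+2s$, and $\|x_n\|_p\to\infty$ if $p>2+2s$.*

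*Proof* Here (A2) holds and $H_n\asymp n$. By Theorem 1,

$$\|x_n-P_Cx_n\|_p\asymp n^{1-(2+2s)/p}.$$

The controls $P_Cx_n$ are uniformly bounded and converge to $x^*$ in $L^2$. They therefore converge in every $L^p$ with $p<\infty$, and the assertions follow. □

**Remark 4.1** The control experiments in [7] use $\gamma=1.5$, $\mu=0.4$ and $\alpha_n=10^{-4}/(n+1)$. Since $1.5>2(1-0.4)$, Corollary 4.1 applies to both algorithms with these parameters, with critical exponent $4$. This statement concerns our problems, not the two test problems of [7].

**Remark 4.2** Theorems 1 and 2 also hold for Algorithm 1.1 with $\theta_n\equiv1$, $\phi_n\equiv0$ and $p_n\equiv0$. In Case 2 of Lemma 3.1, replace $\bar\theta$ and $\kappa/(1-\beta_{1,n})^2$ by $1$. The ratio $G'/G$ at $\chi=0$ is then $1-\beta_1<2$, and the rest of the argument is unchanged. In this case $r_n$ follows the Halpern subgradient extragradient iteration [4], with anchor $0$ and a constant step size. So the growth requires neither inertia nor adaptive steps.

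**Remark 4.3** Reporting $P_Cx_n$ in place of $x_n$ always restores convergence in $L^p$ for $p<\infty$. The examples show that this final projection matters, since an arbitrarily small $L^2$ error can coexist with an arbitrarily large violation of the control bounds.

## 5 Conclusions

For admissible parameters with $\alpha_{n+1}/\alpha_n\to1$, the $L^2$ convergence theorem for the inertial subgradient extragradient method does not extend to any $L^p$ with $p>2$. This is so even for convex control problems started from a constant feasible control. The same holds for the inertial projection and contraction method when $\gamma>2(1-\mu)$. When $\gamma<2(1-\mu)$ and the inertia is small, that method is uniformly bounded from bounded starts. We have not decided the endpoint $\gamma=2(1-\mu)$ for Algorithm 1.2, or the case of smaller $\gamma$ with large inertia.
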